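\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\nop}{\mathit{nop}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Halt}{\mathit{Halt}}
\newcommand{\pad}{{\diamond}}
\newcommand{\eoc}{{\dashv}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Sharp Decidability Threshold for Interleaved Symbolic Quick Error
Detection on Pipelines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbolic quick error detection (SQED) looks for processor bugs without a
specification. It runs a program on one half of the registers, runs a
duplicate on the other half, and compares the halves. Implementations fix the
two halves and let a model checker interleave the two instruction streams
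through a FIFO queue. We determine when this method comes with a guarantee. We
use the transition-system model of Lonsing, Mitra, and Barrett, and consider
single-instruction correct pipelines with $h\ge2$ pairs of locations,
load-immediate and addition instructions, and a window of $w$ instructions
that can influence a step. If $w<h$, a failing test exists exactly when some
program whose instructions each stay within one half executes incorrectly from
some initial register contents. Tests of length $w(2h+w+4)$ suffice. If
$w\ge h$, it is undecidable whether a failing test exists. This holds for every
fixed $h$ and $w$, with the word width as part of the input. Each such design
is finite, and each incorrect one has a bug trace of at most $w$ instructions,
yet no computable bound on test length or queue depth is enough. If faulty
instructions corrupt only their own output, the threshold moves up by exactly
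one. We also show how to remove the obstacle without changing the design: a
second run with the halves exchanged restores the guarantee for every window.
For processors that cannot be drained by no-operation instructions, the
problem is undecidable even if the tool may choose the halves.
\end{abstract}

\section{Introduction}

Bounded model checking (BMC)~\cite{bmc} searches all executions of a design up
to a given length. A run that reports nothing is informative only if the
checked property can expose the bugs of interest and the bound is large enough
to let it do so.

Symbolic quick error detection (SQED)~\cite{itc15,tcad18} supplies a property
that needs no specification. The locations of a processor are divided into an
original half and a duplicate half, which start with equal contents. Every
original instruction is repeated on the duplicate half, and the halves must
agree afterwards. Current implementations fix the halves in advance. They keep
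original instructions in a FIFO queue, and the BMC tool decides in each step
whether to issue a new original or the duplicate of the oldest queued
one~\cite{date19,iccad19,ganesan}. This interleaving has exposed real bugs
that the earlier, non-interleaved implementation could not
find~\cite{ganesan}.

Lonsing, Mitra, and Barrett~\cite{lmb} gave SQED a formal model and proved it
sound. They asked which bugs admit a failing test. Their answers are
sufficient conditions, together with a complete variant that needs reset
hardware. For the implemented method, with interleaving and no-operation
instructions (NOPs), they report that case studies have found no missed
sequence-dependent bug, and they remark that artificial counterexamples exist.
This leaves two questions about the method in actual use: \emph{which bugs
does it find}, and \emph{what BMC bound and queue depth does it need}?

We study these questions for pipelines in which a step can depend arbitrarily
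on the last $w$ instructions and on the data they saw. There are $h\ge2$ pairs
of locations. We assume single-instruction correctness, which SQED leaves to a
separate check, and an instruction set that contains load-immediate and
addition. A program is \emph{split} if each of its instructions stays within
one half. SQED executes only split programs, so the most it can do is to fail
whenever some split program executes incorrectly. We call this being
\emph{complete for split programs}.

Our \textbf{main results} locate a sharp threshold at $w=h$.
\begin{itemize}
\item If $w<h$, SQED is complete for split programs, with BMC bound
$w(2h+w+4)$ and queue depth $h+w+1$ (Theorem~\ref{thm:complete}). The bug may
depend on all locations, need both halves and inconsistent contents to be
triggered, and corrupt any set of locations.
\item For every fixed $h$ and $w\ge h$, with unbounded word width, it is
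undecidable whether a failing test exists (Theorem~\ref{thm:undec}). In this
range the bugs that SQED finds have no effective characterization, and there
is no computable BMC bound or queue depth.
\item If instructions can corrupt only their own output, these two statements
hold for $w\le h$ and $w>h$, respectively.
\end{itemize}
Correctness of these pipelines can be decided by inspecting executions of
length $w$. The undecidability is therefore introduced by the verification
method. Its cause is that the same half always leads. Running SQED a second
time with the halves exchanged makes it complete for split programs on every
processor that NOPs can drain, whatever the window
(Theorem~\ref{thm:exchange}). Without draining, even a free choice of the
halves leaves the problem undecidable (Theorem~\ref{thm:general}).

Section~\ref{sec:overview} explains the threshold informally, and
Section~\ref{sec:model} defines the model. Sections~\ref{sec:complete}
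and~\ref{sec:undec} treat the two sides of the threshold, and
Section~\ref{sec:ext} varies the halves. Related work and open questions
follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

\section{Overview}\label{sec:overview}

We write $l_1,\dots,l_h$ for the original locations and
$\bar l_1,\dots,\bar l_h$ for their duplicates. A test may stop issuing
originals at any time, but it must execute all queued duplicates before the
halves are compared. Hence the original instructions that help to trigger a
bug are executed again on the duplicate half \emph{after} the bug has struck.
They can erase the evidence.

\begin{example}[Masking]\label{ex:mask}
Let $h=3$. Suppose that a load into $\bar l_1$ stores its immediate plus one
whenever it directly follows a load of a different immediate into $l_1$. The
test
\[
(l_1\gets7)\,(l_1\gets5)\,(\bar l_1\gets7)\,(\bar l_1\gets5)
\]
triggers the bug in its third step. It nevertheless succeeds, since the last
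step overwrites the wrong value.
\end{example}

\begin{example}[Saving the Evidence]\label{ex:save}
Insert $l_2\gets l_1+l_3$ between the two original loads of
Example~\ref{ex:mask}, and insert its duplicate between the two duplicate
loads. The bug is still triggered. The wrong value now reaches $\bar l_2$,
which the trigger does not overwrite, and the test fails.
\end{example}

When $w<h$, a trigger is too short to overwrite a whole half, and the idea of
Example~\ref{ex:save} always works. When $w\ge h$, a pipeline can observe $h$
original instructions that overwrite the whole original half. Their duplicates
are then certain to follow, so the pipeline can corrupt a duplicate location
without being detected. It can use that location as the control state of an
automaton, and the queue of the verification tool serves as an unbounded tape.

For orientation, the register-to-register instructions of a machine with 32
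registers give $h=16$. A five-stage pipeline has five instructions in flight,
and the out-of-order core studied in~\cite{ganesan} has up to 64.

\section{Pipelines and Interleaved Tests}\label{sec:model}

We use the model of~\cite{lmb}, restricted to finite sets. All locations are
of one kind, there is no control flow, and each instruction takes one step.

\begin{definition}[Processor]
A \emph{processor} has finite sets $V$ of values, $L$ of locations, and $Q$ of
non-architectural states, an element $q_I\in Q$, and finitely many opcodes. A
\emph{state} is a pair $(\sigma,q)$ of an architectural state
$\sigma\colon L\to V$ and $q\in Q$. It is \emph{initial} if $q=q_I$. An
\emph{instruction} is either $\nop$ or a tuple $(\mathit{op},l,(l',l''))$,
which \emph{names} the output $l$ and the inputs $l',l''$. A total transition
function maps each state and instruction to a state.
\end{definition}

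Each opcode has a specification function $V^2\to V$. We write $\sigma\cdot i$
for the specified effect of instruction $i$: the output receives the value of
that function on the inputs, and nothing else changes. We set
$\sigma\cdot\nop=\sigma$. A \emph{program} is a finite sequence of
instructions, and $\sigma\cdot t$ is the specified effect of a program $t$.

\begin{definition}[Faulty Step, Bug Trace]
A step that executes $i$ and changes $\sigma$ to $\sigma'$ \emph{damages} the
locations at which $\sigma'$ differs from $\sigma\cdot i$. It is \emph{faulty}
if it damages some location, and \emph{correct} otherwise. It is a
\emph{stray write} if it damages a location other than the output of $i$. A
\emph{bug trace} is a pair $(\sigma,t)$ such that, in the execution of $t$
from $(\sigma,q_I)$, the last step is faulty and all others are correct.
\end{definition}

A processor is incorrect in the sense of~\cite{lmb} exactly when it has a bug
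trace. Stray writes are the type-B bugs of that paper. \textbf{Throughout}, we
assume the following.
\begin{itemize}
\item[(A1)] $\nop$ never changes the architectural state.
\item[(A2)] Every step from an initial state is correct (single-instruction
correctness).
\item[(A3)] $V=\mathbb Z_n$ for some $n\ge2$. The opcodes include addition
and, for each $v\in V$, a load $\mathsf{LI}_v$ that is specified to return
$v$. Any other opcodes may be present.
\item[(A4)] $|L|=2h$ with $h\ge2$.
\end{itemize}
We write $l\gets v$ for $(\mathsf{LI}_v,l,(l,l))$ and $l\gets l'+l''$ for an
addition.

\begin{definition}[Draining, Pipeline]
A processor is \emph{$f$-drainable} if $f$ NOPs take every reachable state to
an initial state. It is a \emph{$w$-pipeline}, for $w\ge2$, if its
non-architectural state is a list of $w-1$ \emph{slots} that is maintained as
follows. In $q_I$ all slots are empty. Each step discards the oldest slot and
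appends a new one. The new slot is empty if the instruction is $\nop$.
Otherwise it holds the instruction and the architectural state in which it was
executed.
\end{definition}

Subject to (A1) and (A2), the architectural effect of a step of a pipeline is
an arbitrary function of the state and the instruction. A design whose latches
hold only part of the information in the slots is thus a special case. State
that survives any number of NOPs, such as a cache, is not covered. Every
$w$-pipeline is $(w-1)$-drainable.

\begin{lemma}[Short Bug Traces]\label{lem:short}
If a $w$-pipeline has a bug trace $(\sigma,t)$, then it has a bug trace
$(\sigma',t')$ in which $t'$ is a factor of $t$ of length at most $w$.
\end{lemma}
\begin{proof}
Assume $|t|>w$. Let $t''$ consist of the last $w$ instructions of $t$, and let
$\sigma'$ be the architectural state reached just before them. Execute $t''$
from $(\sigma',q_I)$. If one of the first $w-1$ steps is faulty, cut $t''$
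after the first such step. Otherwise these steps pass through the same
architectural states as in the execution of $t$, and they fill the slots in
the same way. The last step is then faulty.
\end{proof}

Fix a partition $L=L_O\cup L_D$ with $L_O=\{l_1,\dots,l_h\}$ and a bijection
$l\mapsto\bar l$ from $L_O$ to $L_D$. An instruction other than $\nop$ is
\emph{original} if it names only locations in $L_O$. Its \emph{duplicate}
$\bar\imath$ is obtained by applying the bijection, and we extend the bar to
programs. A program is \emph{split} if it consists of originals, duplicates,
and NOPs. A bug trace is split if its program is.

For a split program $t$, let $t_O$ be its subsequence of originals. Let $t_D$
be the sequence of originals such that $\overline{t_D}$ is its subsequence of
duplicates. We write architectural states as pairs $(\alpha,\beta)$ of maps
$L_O\to V$, where $\alpha(l)=\sigma(l)$ and $\beta(l)=\sigma(\bar l)$. Then
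\begin{equation}\label{eq:split}
(\alpha,\beta)\cdot t=(\alpha\cdot t_O,\ \beta\cdot t_D).
\end{equation}

\begin{definition}[Interleaved QED Test]\label{def:test}
A \emph{test} is a split program $\tau$ with $\tau_O=\tau_D$ such that $u_D$
is a prefix of $u_O$ for every prefix $u$ of $\tau$. The \emph{queue} after
$u$ is what remains of $u_O$ when $u_D$ is removed from its front. The
\emph{depth} of $\tau$ is the greatest length of its queue. The test
\emph{fails} if, from some initial state with architectural part
$(\beta,\beta)$, it ends in a state whose two halves differ.
\end{definition}

These are the extended QED tests with interleaving of~\cite{lmb}, scheduled as
by the QED module of~\cite{ganesan}. That module compares the halves whenever
equally many originals and duplicates have completed. Each such moment ends a
test. Soundness~\cite{lmb} takes the following form.

\begin{lemma}[Soundness]\label{lem:sound}
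A failing execution of a test contains a faulty step. Hence a processor with a
failing test has a split bug trace.
\end{lemma}
\begin{proof}
If all steps are correct, the halves agree at the end by~\eqref{eq:split}. The
prefix that ends with the first faulty step is a split bug trace.
\end{proof}

\section{Completeness Below the Threshold}\label{sec:complete}

A bug trace may start from inconsistent contents, and its two instruction
streams need not be related. We embed it in a test by issuing the originals of
its duplicate stream in advance. A short program $r$ is queued behind them and
is used twice. On the original half, it establishes the contents that the
trace needs. On the duplicate half, it runs after the bug has struck and
preserves the evidence.

\begin{lemma}[Detection]\label{lem:detect}
Let an $f$-drainable processor have a split bug trace $((\alpha,\beta),t)$ of
length $k$. Suppose that
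\begin{enumerate}
\item[(i)] its last step damages an original location, or
\item[(ii)] some $e\in L_O$ is not the output of any instruction of $t_O$.
\end{enumerate}
Then there is a failing test that contains $t$ and whose only faulty step is
the last step of $t$. It has length at most $(f+1)(k+2h+2)+f+k$ and depth at
most $k+h+1$.
\end{lemma}
\begin{proof}
For a program $u$, let $[u]$ be $u$ with $f$ NOPs inserted before each
instruction. By draining, (A1), and (A2), all steps of $[u]$ are correct from
any reachable state.

Put $x=t_O$ and $y=t_D$. Let $(\alpha',\beta')$ be the architectural state
that the trace actually produces. It differs from
$(\alpha\cdot x,\beta\cdot y)$. Let $r$ be any program of originals with
\begin{equation}\label{eq:r}
\beta\cdot y\,r=\alpha ,
\end{equation}
and define
\[
\tau=[y\,r]\ \ \nop^f\ \ t\ \ [\bar r\,\bar x].
\]
We have $\tau_O=\tau_D=y\,r\,x$. The duplicates in $t$ consume the prefix $y$
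of the queue, and all other duplicates follow all originals. So $\tau$ is a
test.

Execute $\tau$ from $((\beta,\beta),q_I)$. By~\eqref{eq:r}, the state just
before $t$ is $((\alpha,\beta),q_I)$. Thus $t$ behaves as in the bug trace,
and the final architectural state is
\begin{equation}\label{eq:final}
(\alpha',\ \beta'\cdot r\,x).
\end{equation}
It remains to choose $r$.

\textbf{Case (i).} Here $\alpha'\ne\alpha\cdot x$. Let $r$ consist of the $h$
loads $l\gets\alpha(l)$. Then~\eqref{eq:r} holds, and
$\beta'\cdot r\,x=\alpha\cdot x\ne\alpha'$.

\textbf{Case (ii), when (i) does not hold.} Here $\alpha'=\alpha\cdot x$, and
$\beta'(l)\ne(\beta\cdot y)(l)$ for some $l$. Choose $l'\in L_O\setminus\{l\}$
and put $c=\alpha(e)-(\beta\cdot y)(l)$. Let $r$ be
\[
(l'\gets c)\,(e\gets l+l'),
\]
followed by the loads $z\gets\alpha(z)$ for all $z\in L_O\setminus\{e\}$.
Then~\eqref{eq:r} holds, while
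\[
(\beta'\cdot r)(e)=\beta'(l)+c\ne\alpha(e).
\]
Since $x$ does not write $e$, we have $\alpha'(e)=\alpha(e)$ and
$(\beta'\cdot r\,x)(e)=(\beta'\cdot r)(e)$. So the halves in~\eqref{eq:final}
differ at $e$.

In both cases $\tau$ fails. The bounds follow from $|x|+|y|\le k$ and
$|r|\le h+1$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Consider a $w$-pipeline with $w<h$, or a $w$-pipeline without stray writes
with $w\le h$. It has a failing test if and only if it has a split bug trace.
In that case it has a failing test of length at most $w(2h+w+4)$ and depth at
most $h+w+1$.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:sound}. For the other, Lemma~\ref{lem:short}
gives a split bug trace whose program $t$ has length $k\le w$. If $w<h$, then
$|t_O|<h$, so condition~(ii) of Lemma~\ref{lem:detect} holds.

Now let $w\le h$, without stray writes. By (A1), the last instruction of $t$
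is not $\nop$. If it is original, it damages its own output, and~(i) holds. If
it is a duplicate, then $|t_O|\le w-1<h$, and~(ii) holds.

With $f=w-1$, the length bound of Lemma~\ref{lem:detect} is at most
$w(w+2h+2)+2w-1<w(2h+w+4)$.
\end{proof}

The proof uses the specification to construct a test, but the BMC tool needs
none to find one. It suffices to search all tests within the stated bounds.

The depth bound is optimal up to a constant factor. Consider a pipeline in
which an instruction other than $\nop$ errs exactly when the newest slot is
nonempty and all $h$ pairs of locations differ. Before the first faulty step
of a test, $l$ and $\bar l$ can differ only if a queued instruction has output
$l$. Every failing test therefore has depth at least $h$.

\section{Undecidability Beyond the Threshold}\label{sec:undec}

We reduce from the halting problem. A pipeline must forget everything after
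$w-1$ NOPs, so it cannot know what the queue contains. Moreover, the BMC tool
may use arbitrary instructions to expose any intermediate error. We first
encode computations in a way that tolerates both difficulties. We then
implement the encoding in two pipelines.

\subsection{Computations as Instruction Sequences}

Let $M$ be a deterministic Turing machine with a one-way infinite tape. A
\emph{configuration} is a word that lists an initial segment of the tape, with
the state attached to the scanned cell, followed by an end marker $\eoc$. The
marker occurs nowhere else. Let $\Gamma$ be the alphabet of these words. Write
$a\vdash b$ if $a$ and $b$ have equal length and one step of $M$ leads from
$a$ to $b$. Then $M$ halts on the blank tape if and only if some initial
configuration, of some length, leads to a halting one under $\vdash$.

We regard the letters of $\Gamma$ and two further symbols $\pad$ and $\#$ as
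distinct values. A symbol $a\in\Gamma\cup\{\pad\}$ also denotes the
instruction $l_1\gets a$, so $\bar a$ is $\bar l_1\gets a$. The \emph{erasing
block} is
\[
E=(l_2\gets\#)\cdots(l_h\gets\#)\,(l_1\gets\#).
\]
Define the following sets of programs, where $m$ ranges over all lengths:
\begin{align*}
\Init&=\{c_1\bar\pad\cdots c_m\bar\pad \mid c_1\cdots c_m\text{ is initial}\},\\
\Step&=\{b_1\bar a_1\cdots b_m\bar a_m \mid a_1\cdots a_m\vdash b_1\cdots b_m\},\\
\Halt&=\{\bar a_1\cdots\bar a_m \mid a_1\cdots a_m\text{ is halting}\},\\
R&=E\ \bar\pad\ \Init\ \overline{E}\ \Step^*\ \Halt .
\end{align*}
The relation $\vdash$ can be checked on neighboring positions. Hence $R$ is
regular, and an automaton for it can be computed from $M$.

\begin{lemma}[The Queue as a Tape]\label{lem:queue}
Suppose that at some point of a test the queue is exactly an initial
configuration. Suppose that the test continues with a prefix $v$ of a word
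$g\in\Step^*\Halt$. If $v=g$, or if the queue is empty after $v$, then $M$
halts on the blank tape.
\end{lemma}
\begin{proof}
Factor $g$ into words of $\Step$ and one word of $\Halt$. We show that
whenever $v$ reaches the start of a factor, the queue is a single
configuration $c$ that is reachable from the initial one. This holds for the
first factor.

Consider a factor in $\Step$ that describes $a\vdash b$. Each of its
duplicates is preceded by an original, so the queue is never empty within it.
If $v$ completes the factor, then $a$ is a prefix of $cb$ by the FIFO order.
Both $a$ and $c$ end at their first $\eoc$, so $a=c$. The queue is then $b$,
and $c\vdash b$.

Under either hypothesis, $v$ therefore reaches the last factor $\bar a$. Its
duplicates consume a prefix of $c$. If $v=g$, this prefix is $a$. If the queue
becomes empty, this prefix is $c$, which is then a prefix of $a$. In both
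cases the end markers force $a=c$, so $c$ is halting.
\end{proof}

\begin{lemma}[Reduction Criterion]\label{lem:criterion}
Suppose that every execution of a processor from an initial state has the
following properties.
\begin{itemize}
\item[(P1)] No step damages a location other than $\bar l_1$.
\item[(P2)] Every faulty step ends a factor $v$ of the program such that
$|v|\ge h$ and $v$ is a prefix of a word in $R$.
\item[(P3)] If the program is $\pad^j v$ with $v\in R$, then the final value
of $\bar l_1$ is not $\eoc$.
\end{itemize}
Then the processor has a failing test if and only if $M$ halts on the blank
tape.
\end{lemma}
\begin{proof}
By (P1), the original half always holds its specified contents.

Suppose that $M$ halts. Let $v\in R$ describe the computation with
configurations of length $m$. Then $\pad^{m+1}v$ is a test. Indeed, the $m+1$
instructions $\bar\pad$ consume $\pad^{m+1}$, the block $\overline E$ consumes
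$E$, and each later factor consumes one configuration. The last original
loads $\eoc$ into $l_1$, so the test fails by (P3).

Conversely, let $\tau$ fail from $(\beta,\beta)$. By Lemma~\ref{lem:sound} it
has a last faulty step. Use (P2) to write $\tau=u\,v\,t$, where that step ends
$v$. The originals of $v$ are the block $E$ followed by zero or more loads
into $l_1$.

We claim that the queue is empty after $uv$. Otherwise put $z=(uv)_O$. The
last instruction of $z$ is a load into $l_1$, and it is still queued after
$uv$. Its duplicate therefore lies in $t$ and is executed correctly. Consider
the state just after that duplicate, when exactly the duplicates $\bar z$ have
been executed. Location $\bar l_1$ holds $(\beta\cdot z)(l_1)$. For $j\ge2$,
the last instruction of $z$ that writes $l_j$ is the load in $E$. By (P1),
$\bar l_j$ holds $\#=(\beta\cdot z)(l_j)$. So the duplicate half equals
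$\beta\cdot z$, regardless of what $u$ and the earlier faults did. All later
steps are correct. The final state is thus
$(\beta\cdot\tau_O,\beta\cdot\tau_D)$, and $\tau$ does not fail. This
contradiction proves the claim.

It follows that the block $E$ at the start of $v$ is duplicated within $v$. In
a word of $R$, the instruction $\bar l_2\gets\#$ occurs only at the start of
$\overline E$. Hence $v$ contains $\overline E$, and this block consumes that
very copy of $E$. In particular, everything queued by $u$ has been consumed by
then. Just after $\overline E$, the queue is exactly the initial configuration
issued by the factor from $\Init$. Lemma~\ref{lem:queue} now shows that $M$
halts.
\end{proof}

\subsection{Two Pipelines}

Take a deterministic automaton for $R$ with initial state $p_0$ and partial
transition function $\delta$. Remove all states from which acceptance is
impossible. Then $\delta(p_0,v)$ is defined exactly when $v$ is a prefix of a
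word in $R$. Assign two values, called \emph{codes}, to each automaton state.
All codes are distinct from each other and from $\Gamma\cup\{\pad,\#\}$. A
sufficiently large power of two serves as $n$.

Below, the \emph{last $j$ instructions} include the current one, and empty
slots count as NOPs. Each pipeline has two rules, and every step to which
neither rule applies is correct.

\begin{lemma}\label{lem:stray}
For every $w\ge h$, one can compute from $M$ a $w$-pipeline that satisfies
(P1)--(P3).
\end{lemma}
\begin{proof}
For a step that executes $i$ in architectural state $\sigma$, define an
automaton state $p$ as follows.
\begin{itemize}
\item \emph{Start.} If the last $h$ instructions are $E$, let
$p=\delta(p_0,E)$.
\item \emph{Continue.} Otherwise, suppose that the newest slot holds
$(i',\sigma')$ with $\sigma\ne\sigma'\cdot i'$, that $\sigma(\bar l_1)$ is a
code of $p'$, and that $\delta(p',i)$ is defined. Let $p=\delta(p',i)$.
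\end{itemize}
If a rule applies, the step produces $\sigma\cdot i$, except that $\bar l_1$
receives a code of $p$ different from $(\sigma\cdot i)(\bar l_1)$. One of the
two codes qualifies. Thus a step is faulty exactly when a rule applies.

The rules inspect only $h-1$ slots. They never apply to $\nop$, nor when all
slots are empty. So (A1), (A2), and (P1) hold.

The condition $\sigma\ne\sigma'\cdot i'$ says that the preceding step was
faulty. By induction, every faulty step ends a factor $v$ that begins with $E$
and leaves a code of $\delta(p_0,v)$ in $\bar l_1$. This gives (P2).

In $\pad^jv$ with $v\in R$, the block $E$ occurs only once. \emph{Start}
applies at its end, and \emph{Continue} applies at every later step. The final
value of $\bar l_1$ is a code, which gives (P3).
\end{proof}

With one more slot, the pipeline needs neither stray writes nor the data in
its slots.

\begin{lemma}\label{lem:nostray}
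For every $w>h$, one can compute from $M$ a $w$-pipeline without stray writes
that satisfies (P1)--(P3). The result of each step depends only on the last
$h+1$ instructions and on the input values of the current one.
\end{lemma}
\begin{proof}
Call an instruction a \emph{tick} if it is $\bar l_1\gets a$ with
$a\in\Gamma\cup\{\pad,\#\}$. In a word of $R$, the first tick directly follows
$E$, and the last instruction is a tick. Consecutive ticks are at distance
$1$, $2$, or $h$, hence at most $h$.

Only ticks can be faulty. For a tick $i$ executed in $\sigma$, define $p$ as
follows.
\begin{itemize}
\item \emph{Start.} If the last $h+1$ instructions are $E\,\bar\pad$, let
$p=\delta(p_0,E\,\bar\pad)$.
\item \emph{Continue.} Otherwise, suppose that one of the $h$ preceding
instructions is a tick. Let $g$ be the program after the most recent such
tick, up to and including $i$. If $\sigma(\bar l_1)$ is a code of $p'$ and
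$\delta(p',g)$ is defined, let $p=\delta(p',g)$.
\end{itemize}
If a rule applies, the tick writes the first code of $p$ in place of its
immediate. A code is never the immediate of a tick, so the step is faulty.
Since $\bar l_1$ is both the output and the input of a tick, there are no
stray writes, and the result has the stated dependence. Conditions (A1), (A2),
and (P1) are immediate.

Suppose that \emph{Continue} applies. Since $\delta(p',g)$ is defined, all
instructions of $g$ occur in words of $R$. Those before $i$ are not ticks, so
they do not write $\bar l_1$. The code in $\bar l_1$ was therefore written by
the previous tick, which must have been faulty. By induction, every faulty
step ends a factor $v$ that begins with $E\,\bar\pad$ and leaves a code of
$\delta(p_0,v)$ in $\bar l_1$. This gives (P2).

In $\pad^jv$ with $v\in R$, \emph{Start} applies at the first tick only. By
the distance bound, \emph{Continue} applies at every later tick, including the
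last instruction. This gives (P3).
\end{proof}

\begin{theorem}[Undecidability]\label{thm:undec}
Fix $h\ge2$ and $w\ge h$. It is undecidable whether a given $w$-pipeline with
$h$ pairs of locations has a failing test. The value set is part of the input,
and the problem is complete for the recursively enumerable sets. It remains so
for pipelines that have a split bug trace and never damage any location except
$\bar l_1$. If $w>h$, one may also require that there are no stray writes.
\end{theorem}
\begin{proof}
Failing tests can be enumerated. Hardness follows from
Lemmas~\ref{lem:criterion}, \ref{lem:stray}, and~\ref{lem:nostray}. Whether or
not $M$ halts, the two pipelines have split bug traces with programs $E$ and
$E\,\bar\pad$, respectively.
\end{proof}

The reduction is unaffected by further opcodes, since these are executed
correctly. Taking a machine $M$ that does not halt shows that neither
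inequality in Theorem~\ref{thm:complete} can be relaxed.

\begin{corollary}\label{cor:bound}
For each class of pipelines in Theorem~\ref{thm:undec}, no computable function
of the pipeline bounds the least length, or the least depth, of a failing test
whenever one exists.
\end{corollary}
\begin{proof}
A length bound also bounds the depth. Given a depth bound, the processor and
the queue form a finite system, and the existence of a failing test is a
reachability question in it. This would contradict Theorem~\ref{thm:undec}.
\end{proof}

Interleaving is essential here. Let a test $x\,\bar x$ with $|x|=k$ fail along
states $s_0,\dots,s_{2k}$. If $(s_j,s_{k+j})=(s_{j'},s_{k+j'})$ for some
$j<j'\le k$, we can delete instructions $j+1,\dots,j'$ from both $x$ and
$\bar x$. A processor with $N$ states that fails a test of this form therefore
fails one with $k<N^2$.

\section{Extensions}\label{sec:ext}

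\subsection{Exchanging the Halves}

Both pipelines of Section~\ref{sec:undec} hide their errors in the half that
runs behind. This suggests a remedy. The \emph{exchanged} configuration of
SQED treats $L_D$ as the original half and uses the inverse bijection. It has
the same split programs.

\begin{theorem}[Completeness with Exchange]\label{thm:exchange}
An $f$-drainable processor has a split bug trace if and only if it has a
failing test in the given or the exchanged configuration. A split bug trace of
length $k$ yields a failing test of length at most $(f+1)(k+2h+2)+f+k$. For a
$w$-pipeline with any $w$, length $w(2h+w+4)$ suffices.
\end{theorem}
\begin{proof}
The last step of a split bug trace damages some location. In the configuration
where that location is original, condition~(i) of Lemma~\ref{lem:detect}
holds. The bound for pipelines follows from Lemma~\ref{lem:short} as before,
and the converse is Lemma~\ref{lem:sound}.
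\end{proof}

So on pipelines with $w\ge h$, it is undecidable whether one run of SQED finds
a bug, but a bounded search decides whether at least one of two runs does. The
second run changes only the register mapping of the QED module.

\subsection{Choosing the Halves}

Lonsing et al.\ propose to let the BMC tool choose the partition and the
bijection~\cite{lmb}. By Theorem~\ref{thm:exchange}, a drainable processor
then fails some test exactly when it has a bug trace that is split for some
partition. For pipelines it is easy to say when this covers all bugs.

\begin{corollary}\label{cor:choose}
With a free choice of partition and bijection, every incorrect $w$-pipeline
with $h$ pairs of locations has a failing test if and only if $h\ge2w+1$.
\end{corollary}
\begin{proof}
Let $h\ge2w+1$, and take a bug trace of length at most $w$. Join two named
locations if one instruction names both. A component formed by $j$
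instructions has at most $2j+1\le h$ locations, and all components together
have at most $3w<3h/2$. Select components in order of decreasing size until
their total size reaches $h/2$ or none is left. At most $h$ locations are
selected, and fewer than $h$ named locations remain. Extend the two groups to
a partition into halves. The trace is split for it, so
Theorem~\ref{thm:complete} applies.

If $h\le2w$, some program of $w$ additions has a component with more than $h$
locations. No test contains this program, whatever the partition. A pipeline
that errs only when its last $w$ instructions form this program is incorrect
and has no failing test.
\end{proof}

For general processors, a free choice does not restore decidability.

\begin{theorem}\label{thm:general}
Fix $h\ge2$. It is undecidable whether a given processor with $2h$ locations
and without stray writes has a failing test for some partition and bijection.
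The processor is not required to be drainable.
\end{theorem}
\begin{proof}
Call the locations $l_1,\dots,l_h,\bar l_1,\dots,\bar l_h$. Let $E'$ be $E$
with the ignored inputs of every load changed to $(l_1,l_1)$. Let $C$ be the
set of initial configurations of $M$, read as programs, and put
\[
R'=E'\ \overline{E'}\ C\ \Step^*\ \Halt .
\]
The non-architectural state is that of a complete deterministic automaton for
$R'$, which reads all instructions from the start of the execution. A step is
correct unless the program executed so far lies in $R'$. In that case the
current instruction is $\bar l_1\gets\eoc$, and it writes $\#$ instead. This
processor satisfies (A1) and (A2) and has no stray writes.

If $M$ halts, the word of $R'$ that describes its computation is a failing
test for the bijection $l_j\mapsto\bar l_j$.

Conversely, by Lemma~\ref{lem:sound}, a failing test for any partition and
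bijection has a prefix in $R'$. Its first instruction is original, since the
queue starts empty. Every instruction of $E'$ names $l_1$, so the original
half is $\{l_1,\dots,l_h\}$. The block $\overline{E'}$ must then consume $E'$
in order, which forces the bijection $l_j\mapsto\bar l_j$. After the factor
from $C$, the queue is exactly an initial configuration. By
Lemma~\ref{lem:queue}, $M$ halts.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is~\cite{lmb}. Its soft-reset lemma assumes a trigger that
consists of original instructions, starts from consistent contents, and leaves
the duplicate half intact. Its unconditional completeness theorem adds hard
resets and compares two executions. The padding in Lemma~\ref{lem:detect} is
their soft-reset idea, with NOPs in the role of the reset. Draining a pipeline
for verification goes back to Burch and Dill~\cite{burchdill}, and NOP
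insertion as a self-consistency check to Jones, Seger, and Dill~\cite{jsd}.
The new ingredient in Lemma~\ref{lem:detect} is the use of the queue to set up
an arbitrary split trigger and to preserve its effect.

Other self-consistency methods observe more than SQED does. S$^2$QED compares
two instances of a design from symbolic states~\cite{s2qed}. A-QED and G-QED
compare the inputs and outputs of individual operations~\cite{aqed2,gqed}. In
particular, functional consistency with single-action correctness is complete
for strongly connected accelerators~\cite{aqed2}. Our negative results do not
apply to those methods. Ganesan et al.~\cite{ganesan} give conditions under
which SQED remains sound from symbolic starting states. SEPE-SQED~\cite{sepe}
targets the single-instruction bugs that (A2) excludes. Masking of errors
between comparisons is a known concern in instruction duplication, and
ITHICA~\cite{ithica} counters it with a check after each instruction.

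It is classical that a finite control with a FIFO queue can simulate a Turing
machine~\cite{bz}. Interleavings of a word with a barred copy form the
twin-shuffle language, from which finite-state devices generate all
recursively enumerable languages~\cite{er}. Theorem~\ref{thm:general} is a
direct use of these ideas. Theorem~\ref{thm:undec} needs more, because a
pipeline has no lasting control state of its own and cannot reject a test.
Sequential consistency is another correctness condition that is undecidable
for finite-state hardware~\cite{amp}. In our setting correctness itself is
easy to decide, and it is the property used in its place that is undecidable.
In BMC terminology~\cite{ks}, Theorem~\ref{thm:complete} and
Corollary~\ref{cor:bound} say when SQED has a computable completeness
threshold.

\section{Conclusion and Future Work}\label{sec:conclusion}

For single-instruction correct pipelines with loads and addition, interleaved
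SQED with fixed halves is governed by the window $w$ and the number $h$ of
pairs of locations. If $w<h$, it detects every design that executes some split
program incorrectly, within an explicit bound. If $w\ge h$, whether it detects
a design is undecidable. A second run with the halves exchanged restores the
guarantee for all windows. Our undecidable instances are artificial, but they
rule out any BMC bound that is computed from the design and valid for all
pipelines in that range.

Several questions remain. Our model treats all locations alike. In a
load/store architecture, stores offer additional places to save evidence, and
the threshold may differ. Caches and predictors are not drained by NOPs, and
it would be useful to find a condition weaker than draining under which
exchanging the halves suffices. Finally, we have not determined the optimal
test length below the threshold, or the effect of symbolic non-architectural
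starting states above it.

\end{document}
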